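# Limit laws and domains of attraction for a block maximum given its concomitant covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme quantile regression by block maxima keeps the largest response of each block, together with the covariate observed with it, and fits a conditional generalized extreme value (GEV) distribution to these pairs. We determine which limit laws such a conditional maximum can actually have, with no assumption on the distribution of the data. The possible types form a family with two shape parameters, $\alpha\in[0,\infty]$ and $\xi\in\mathbb R$. They are generalized Pareto for $\alpha=0$, generalized gamma for $0<\alpha<\infty$, and normal or lognormal for $\alpha=\infty$. The GEV distribution is the single case $\alpha=1$. We characterize every domain of attraction, and we show that a type can occur on a set of covariates of positive probability if and only if $\alpha\ge1$ or $\alpha\xi=-1$. Under mild conditions, a GEV limit forces the conditional law of the maximum to merge with its unconditional law. The results are illustrated on Gaussian and Student regression models.

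## 1 Introduction

Let $(X_i,Y_i)$ be independent copies of a pair $(X,Y)$, where $Y$ is a real response with distribution function $F$ and $X\in\mathcal X\subset\mathbb R^p$ is a covariate. To estimate high quantiles of the conditional distribution $F_x$ of $Y$ given $X=x$, Vidagbandji et al. (2026a,b) split the sample into blocks of size $m$. From block $k$ they retain the largest response $Z_{k,m}$ and its concomitant covariate $X_{k,m}$. They then fit a GEV distribution, by forest-weighted likelihood, to the conditional distribution $F_m(\cdot\mid x)$ of $Z_{k,m}$ given $X_{k,m}=x$.

The GEV model is justified there by the identity $F_m(\cdot\mid x)=F_x^m$ (Vidagbandji et al., 2026b, Remark 1). This identity is exact when the covariate is constant within a block. It fails for independent pairs, because the $m-1$ competitors of the maximum are drawn from $F$ and not from $F_x$. The Fisher–Tippett–Gnedenko theorem therefore does not identify the limits of $F_m(\cdot\mid x)$. We ask what theorem takes its place.

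Related work falls into three groups. The first concerns the concomitant itself: its limit laws (Nagaraja and David, 1994; Ledford and Tawn, 1998; Khorrami Chokami and Kratz, 2023), the maximizing vector under regular variation (Scheffler and Stoev, 2017), and the label of the maximum (Davydov and Rotar, 2023). These results do not classify the laws of the maximum at a fixed value of the concomitant.

The second group is the closest to our problem. Balkema, Klüppelberg and Resnick (1999, 2003) proved that the affine limits of a natural exponential family are normal or gamma, and they described the domains of attraction; see also Feigin and Yashchin (1983). Ferguson (1962) and Borges and Pfanzagl (1965) determined the exponential families that are generated by a transformation group. We borrow from these papers the idea that a limit law must generate an exponential family whose members all have one type.

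The third group provides the distributions that we will meet. They are known from exceedances (Balkema and de Haan, 1974), upper order statistics (Smirnov, 1949), records (Resnick, 1973) and lifetime models (Prentice, 1974).

Our main contribution is a complete classification of the limits of $F_m(\cdot\mid x)$, with necessary and sufficient conditions for convergence. These distributions form an exponential family in $m$, with canonical statistic $\log F(Y)$ when $F$ is continuous. Balkema, Klüppelberg and Resnick normalize the canonical statistic. We must normalize an arbitrary monotone function of it, which can converge when the statistic itself has no affine limit. This is how the generalized Pareto laws arise. Our result contains both the Fisher–Tippett–Gnedenko theorem and their classification for laws with a finite upper endpoint. We also determine which types are compatible with the constraint that $F$ is the mixture of the $F_x$.

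Section 2 sets up the framework and Section 3 states the results, which are proved in Section 4. Section 5 gives examples, including those needed for sharpness, and Section 6 concludes.

## 2 Framework

### 2.1 Block maxima and concomitants

We write $K^\leftarrow$ for the left-continuous quantile function of a distribution or random variable $K$. We may assume that $Y=F^\leftarrow(U)$, where $U$ is uniform on $(0,1)$. Indeed, it suffices to draw $U$ uniformly from $[F(Y-),F(Y)]$. In each block we retain the observation with the largest $U$, which amounts to breaking ties at random.

Fix a version $\nu_x$ of the conditional law of $U$ given $X=x$, and let $F_x$ be its image under $F^\leftarrow$. The retained pair $(X,U)$ has law $mu^{m-1}\nu_x(du)P_X(dx)$; compare Scheffler and Stoev (2017, Lemma 2.1). Hence
$$
F_m(y\mid x)=\frac1{p_m(x)}\int_{(0,F(y)]}u^{m-1}\nu_x(du),\qquad p_m(x)=\int u^{m-1}\nu_x(du). \tag{1}
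$$
Here $p_m(x)$ is the probability that an observation with covariate $x$ is the maximum of its block. The density of $X_{k,m}$ with respect to $P_X$ is $mp_m$.

Let $u_x\in(0,1]$ be the upper endpoint of $\nu_x$, and let $T=\log(u_x/U)\ge0$ with $U\sim\nu_x$. Define
$$
R_x(t)=\mathbb P(T\le t),\qquad L_x(\lambda)=\mathbb E\,e^{-\lambda T},\qquad \kappa_x=\log L_x .
$$
Thus $p_m(x)=u_x^{m-1}L_x(m-1)$. For continuous distributions with $u_x=1$, we have $1-F_x=R_x(-\log F)$, so $R_x$ expresses the conditional tail in terms of the marginal tail. Finally, $F^{(u)}=\min(F/u,1)$ denotes $F$ truncated at level $u$.

### 2.2 A family of types

Two laws have the same *type* if one is an increasing affine image of the other. Let $\varphi_\xi(t)=(e^{\xi t}-1)/\xi$, with $\varphi_0(t)=t$. Let $\Gamma_\alpha$ be a gamma variable with shape $\alpha$ and unit scale, and let $N$ be standard normal. Put
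$$
E_0\sim\text{standard exponential},\qquad E_\alpha=-\alpha\log\Gamma_\alpha\quad(0<\alpha<\infty),\qquad E_\infty=N .
$$
We denote by $H_{\alpha,\xi}$ the distribution of $\varphi_\xi(E_\alpha)$.

Then $H_{0,\xi}$ is generalized Pareto, $H_{1,\xi}$ is the GEV distribution $G_\xi$, and $H_{\infty,\xi}$ is normal, lognormal or reflected lognormal. For $0<\alpha<\infty$,
$$
H_{\alpha,\xi}(z)=\mathbb P\big(\Gamma_\alpha\ge-\log G_{\alpha\xi}(z/\alpha)\big). \tag{2}
$$

We use three classical facts, in which $\mathcal D(G_\xi)$ denotes the max-domain of attraction.

**(F1)** $K\in\mathcal D(G_\xi)$ if and only if $g(t)=K^\leftarrow(1-e^{-t})$ satisfies, for some positive function $a$,
$$
\lim_{t\to\infty}\frac{g(t+y)-g(t)}{a(t)}=\varphi_\xi(y),\qquad y\in\mathbb R. \tag{3}
$$

**(F2)** If $K\in\mathcal D(G_\xi)$ has a finite upper endpoint $\omega$, then $\xi\le0$, and $v\mapsto\omega-K^\leftarrow(1-v)$ is regularly varying at $0$ with index $-\xi$.

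**(F3)** For $0\le\alpha<\infty$, $R_x$ is regularly varying at $0$ with index $\alpha$ if and only if $L_x$ is regularly varying at infinity with index $-\alpha$. In that case $L_x(\lambda)\sim\Gamma(1+\alpha)R_x(1/\lambda)$.

For (F1) and (F2), see de Haan and Ferreira (2006, Theorem 1.1.6 and Section 1.2). Fact (F3) is Karamata's Tauberian theorem (Feller, 1971, Section XIII.5).

## 3 Main results

Fix $x\in\mathcal X$. Our only hypothesis is that a limit exists.

**Assumption 1.** There are $a_m>0$, $b_m\in\mathbb R$ and a nondegenerate distribution function $H$ such that $F_m(a_m\,\cdot+b_m\mid x)\to H$ weakly as $m\to\infty$.

**Theorem 1 (Limit types).** *Under Assumption 1, $H$ has the type of $H_{\alpha,\xi}$ for a unique pair $(\alpha,\xi)\in[0,\infty]\times\mathbb R$. Every pair occurs.*

The parameter $\alpha$ depends only on $\nu_x$. We say that condition $(C_\alpha)$ holds if $R_x(0)=0$ and

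- for $\alpha<\infty$: $R_x$ is regularly varying at $0$ with index $\alpha$;
- for $\alpha=\infty$: $\kappa_x'''(\lambda)/\kappa_x''(\lambda)^{3/2}\to0$ as $\lambda\to\infty$.

**Theorem 2 (Domains of attraction).** *Assumption 1 holds with $H$ of the type of $H_{\alpha,\xi}$ if and only if $(C_\alpha)$ holds and*

1. *for $\alpha<\infty$: $F_x\in\mathcal D(G_\xi)$;*
2. *for $\alpha=\infty$: relation (3) holds for the function $g$ defined by*
$$
g\Big(\int_1^\lambda\sqrt{\kappa_x''}\Big)=F^\leftarrow\big(u_xe^{\kappa_x'(\lambda)}\big),\qquad\lambda\ge1 .
$$

*When these conditions hold with $0<\alpha<\infty$, we also have $F^{(u_x)}\in\mathcal D(G_{\alpha\xi})$ and*
$$
\sup_y\Big|F_m(y\mid x)-\mathbb P\big(\Gamma_\alpha\ge-m\log F^{(u_x)}(y)\big)\Big|\longrightarrow0. \tag{4}
$$

For $u_x=1$ and integer $\alpha$, the probability in (4) is the Poisson approximation to the law of the $\alpha$-th largest response in a block. Given its concomitant, the maximum thus behaves like an unconditional order statistic of fractional rank $\alpha$.

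The conditional laws cannot be chosen freely on a set of positive probability, because they must average to $F$. The next theorem gives the exact restriction.

**Theorem 3 (Types of positive probability).** *For every law of $(X,Y)$ there is a $P_X$-null set outside which a limit of type $H_{\alpha,\xi}$ must satisfy*
$$
\alpha\in[1,\infty]\qquad\text{or}\qquad\alpha\xi=-1 .
$$
*Conversely, every such pair occurs on a set of positive probability for some law of $(X,Y)$.*

We now draw the consequence for GEV regression.

**Corollary 1.** *Suppose that Assumption 1 holds, together with one of the following conditions:*

- *(a) $mp_m(x)$ is bounded away from zero and infinity;*
- *(b) $H$ is GEV with shape $\xi>0$;*
- *(c) $H$ is GEV with shape $\xi>-1$, and $F^\leftarrow$ is locally Lipschitz on $(0,1)$.*

*Then $H$ is GEV, $F^m(a_m\,\cdot+b_m)\to H$, and $\sup_y|F_m(y\mid x)-F^m(y)|\to0$.*

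*Proof.* By (4), it suffices to show that $\alpha=1$ and $u_x=1$.

Under (a), we have $u_x=1$, and $L_x(\lambda)$ is of exact order $1/\lambda$. Condition $(C_\infty)$ would give $(\kappa_x''^{-1/2})'\to0$, hence $\lambda^2\kappa_x''\to\infty$ and $\lambda\kappa_x'\to-\infty$. Then $L_x$ would decay faster than every power. So $\alpha<\infty$, and (F3) gives $\alpha=1$.

Under (b) or (c), uniqueness in Theorem 1 gives $\alpha=1$, so $F^{(u_x)}\in\mathcal D(G_\xi)$. If $u_x<1$, then (F2) shows that $\xi\le0$ and that $F^\leftarrow(u_x)-F^\leftarrow(u_x-t)$ is regularly varying at $0$ with index $-\xi<1$. The first statement contradicts (b), and the second contradicts (c). ∎

**Remark 1.** Assumption 4 of Vidagbandji et al. (2026b) bounds the density of $X_{k,m}$ above and below, uniformly in $m$. It therefore implies (a) for almost every $x$. In the setting of Corollary 1, for fixed $c\in(0,1)$, the $c$-quantile of $F_m(\cdot\mid x)$ equals $F^\leftarrow(c^{1/m})+o(a_m)$. This is a marginal quantile, whereas the identity $F_m(\cdot\mid x)=F_x^m$ would interpret it as $F_x^\leftarrow(c^{1/m})$.

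## 4 Proofs

The proof of Theorem 1 studies limits of likelihood ratios between two block sizes. In the limit, increasing the block size can remove a lower part of the distribution, tilt it, or send some mass beyond its upper end. We identify $H$ in the first two situations. We then exclude the third, along with one kind of tilt, by using the fact that the block size tends to infinity.

**Notation.** We drop the subscript $x$ from $R,L,\kappa$. If $R(0)>0$, then $F_m(\cdot\mid x)$ has an atom whose mass tends to one, and Assumption 1 fails. We may thus suppose that $R(0)=0$. The function $s(w)=\log(\nu_x^\leftarrow(w)/u_x)$ is then negative and nondecreasing on $(0,1)$, with $s(1-)=0$.

For $\lambda\ge0$, let $P_\lambda$ be the distribution function on $[0,1]$ with density $e^{\lambda s}/L(\lambda)$. It is a homeomorphism of $[0,1]$, and it concentrates at $1$ as $\lambda\to\infty$. Put
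$$
s_\lambda=s\circ P_\lambda^{-1},\qquad Q_\lambda=F_x^\leftarrow\circ P_\lambda^{-1}.
$$
By (1), $Q_{m-1}$ is the quantile function of $F_m(\cdot\mid x)$. For $\lambda'\ge\lambda$, define $\Psi_{\lambda,\lambda'}=P_{\lambda'}\circ P_\lambda^{-1}$. Then
$$
Q_\lambda=Q_{\lambda'}\circ\Psi_{\lambda,\lambda'},\qquad
\Psi_{\lambda,\lambda'}(u)=\int_0^ue^{\ell_{\lambda,\lambda'}},\qquad
\ell_{\lambda,\lambda'}=(\lambda'-\lambda)s_\lambda-\log\frac{L(\lambda')}{L(\lambda)} . \tag{5}
$$
The map $\Psi_{\lambda,\lambda'}$ is convex, and $e^{\ell_{\lambda,\lambda'}(u)}\le1/(1-u)$.

Tilting a positive density on an interval by a nonconstant nondecreasing function strictly lowers its distribution function at every interior point. In particular, for $0<u<1$, the value $\Psi_{\lambda,\lambda'}(u)$ decreases continuously and strictly from $u$ to $0$ as $\lambda'$ runs from $\lambda$ to $\infty$.

From now until the end of the proof of Theorem 1, Assumption 1 is in force, and $h=H^\leftarrow$. Since $s\le0$ and $s\to0$ in $P_\lambda$-probability, the total variation distance between $P_\lambda$ and $P_{\lfloor\lambda\rfloor}$ tends to zero. Suitable increasing affine transforms $h_\lambda$ of $Q_\lambda$ therefore converge to $h$, at its continuity points, as $\lambda\to\infty$ through real values.

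A *profile* is a pointwise limit $\ell:(0,1)\to[-\infty,\infty)$, not identically $-\infty$, of functions $\ell_n=\ell_{\lambda_n,\lambda_n'}$ with $\lambda_n'\ge\lambda_n\to\infty$. Helly's theorem provides such limits along subsequences. To a profile we attach
$$
u_0=\inf\{\ell>-\infty\},\qquad J=(u_0,1),\qquad \Psi(u)=\int_0^ue^\ell,\qquad q=\int_0^1e^\ell\le1 .
$$
We call $\ell$ *flat* if it is constant on $J$. We have $\Psi_{\lambda_n,\lambda_n'}\to\Psi$ on $[0,1)$. For $0<\theta<1$, domination by $(1-u)^{-\theta}$ shows that the pairs $(\lambda_n,\lambda_n+\theta(\lambda_n'-\lambda_n))$ also produce a profile, whose map is
$$
\Psi_\theta(u)=\int_0^ue^{\theta\ell}\Big/\int_0^1e^{\theta\ell}. \tag{6}
$$

The first lemma is elementary and is proved in the Appendix.

**Lemma 1.**

1. *Let $g$ be nondecreasing and nonconstant on $\mathbb R$ or on $(0,\infty)$. Suppose that $g(t+b)=A(b)g(t)+B(b)$, with $A(b)>0$, for all $t$ and all small $b>0$. Then $g$ is an increasing affine function of some $\varphi_\eta$.*
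2. *The laws of $\varphi_\gamma(E)$, for $\gamma\in\mathbb R$ and $E\in\{N\}\cup\{\pm\log\Gamma_\alpha:\alpha>0\}$, have pairwise different types. So do the laws $H_{\alpha,\xi}$.*

**Lemma 2.** *The function $h$ is continuous and strictly increasing. For every profile there are $A>0$ and $B\in\mathbb R$ such that*
$$
h=A\,h\circ\Psi+B\quad\text{on }J. \tag{7}
$$

*Proof.* Suppose first that neither $h$ nor $h\circ\Psi$ is constant on $J$. By (5),
$$
h_{\lambda_n}=A_n\,h_{\lambda_n'}\circ\Psi_{\lambda_n,\lambda_n'}+B_n
$$
with $A_n>0$. Outside a countable subset of $J$, the two functions in this identity converge to $h$ and $h\circ\Psi$. Evaluating at two such points near the ends of $J$ gives $A_n\to A\in(0,\infty)$ and $B_n\to B$. Left continuity then yields (7). It remains to prove the first assertion.

Let $D$ consist of the points of $(0,1)$ where $h$ jumps, or where $h$ is constant on a one-sided neighborhood but on no two-sided one. This set is countable. Since $h$ is nonconstant, it suffices to show that $D$ is empty.

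Suppose that $u_*\in D$. Choose $\delta>0$ with $2\delta<u_*<1-2\delta$ and $h(2\delta)<h(1-2\delta)$. For $c\in(u_*-\delta^2,u_*)$, choose $\lambda_n'$ with $\Psi_{n,\lambda_n'}(u_*)=c$ and extract a profile. The function $u-\Psi_{n,\lambda_n'}(u)$ is concave and nonnegative, so it is at most
$$
\frac{u_*-c}{\min(u_*,1-u_*)}\le\frac\delta2 .
$$
Hence both $h$ and $h\circ\Psi$ are nonconstant on $J$, and (7) holds. As $\Psi$ is an increasing homeomorphism near $u_*$, we get $c\in D$. This holds for an interval of values of $c$, a contradiction. ∎

The next lemma adapts the characterization of Ferguson (1962) to profiles.

**Lemma 3.** *Let $\ell$ be a profile that is not flat. There is a pair $(E,S)$ among*
$$
(-\log\Gamma_\alpha,-\Gamma_\alpha),\qquad(N,N),\qquad(\log\Gamma_\alpha,\Gamma_\alpha)
$$
*such that $H$ has the type of $\varphi_\gamma(E)$ for some $\gamma$. For every $\theta\in[0,1]$, the law of $\ell$ under the density proportional to $e^{\theta\ell}$ on $J$ has the type of $S$. In particular, $\ell$ is continuous and strictly increasing on $J$.*

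By Lemma 1, the pair $(E,S)$ is determined by $H$.

*Proof.* Let $W\sim H$, and consider the open intervals $I=h((0,1))$ and $I_0=h(J)$. Lemma 2 applied to (6) gives
$$
h\circ\Psi_\theta^{-1}=A_\theta h+B_\theta,\qquad0<\theta<1 .
$$
Thus $A_\theta W+B_\theta$ has the law of $h$ under $d\Psi_\theta$, and $A_\theta I+B_\theta=I_0$. For each $w\in I$, the quantity $A_\theta w+B_\theta$ is continuous and strictly increasing in $\theta$.

The interval $I$ cannot be bounded, since the increasing affine map from $I$ onto $I_0$ would then be unique. If $I=\mathbb R$, the graphs of our affine maps never cross, so $A_\theta$ is constant. If $I$ is a half-line, the maps differ by dilations about the endpoint $z_0$ of $I_0$. Accordingly, let $\chi:I_0\to\mathbb R$ be the increasing bijection $z$, $\log(z-z_0)$ or $-\log(z_0-z)$. The laws of $\chi(A_\theta W+B_\theta)$ are then translates of one another, with a shift that is continuous and strictly increasing in $\theta$.

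Let $M$ be this law for $\theta=1/2$, and let $M^b$ be its translate by $b$. It has no atoms and has full support. Let $\psi$ be the left-continuous version of $\ell\circ h^{-1}\circ\chi^{-1}$. For small $|b|$,
$$
\frac{dM^b}{dM}\propto e^{c(b)\psi},
$$
where $c$ is continuous and strictly increasing, with $c(0)=0$. Fix a small $b'>0$. Computing $dM^{b'-b}/dM^{-b}$ in two ways gives
$$
c(b')\,\psi(t+b)=\big(c(b'-b)-c(-b)\big)\psi(t)+\text{constant}.
$$
This holds for $M$-almost every $t$, hence for all $t$ by left continuity. By Lemma 1, $\psi$ is an increasing affine function of some $\varphi_\eta$.

Let $V\sim M$, and let $K$ be the cumulant generating function of $\psi(V)$, which is finite near zero. Tilting $\psi(V)$ by $c(b)$ produces $\psi(V+b)$, which has the same type. The skewness $K'''/K''^{3/2}$ is therefore constant near zero, so $K''^{-1/2}$ is affine. Integrating twice shows that $\psi(V)$ has the type of $N$, $\Gamma_\alpha$ or $-\Gamma_\alpha$.

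The support of $\psi(V)$ is the closure of $\psi(\mathbb R)$. Hence either $\eta=0$ and $V$ is normal, or $e^{\eta V}$ is a multiple of $\Gamma_\alpha$. In each case $V$ has the type of $E$ and $\psi(V)$ has the type of $S$, for one of the stated pairs. Moreover $\chi^{-1}(V)$ has the type of some $\varphi_\gamma(E)$. Normalizable exponential tilts preserve the type of $S$, which gives the assertion for all $\theta\in[0,1]$. The case $\theta=0$ shows that $\ell$ is continuous and strictly increasing. ∎

**Lemma 4.** *If some profile has $u_0>0$, then $H$ has the type of some $H_{0,\xi}$.*

*Proof.* Fix $u_1\in(0,u_0)$. Since $\Psi(u_0)=0$, for large $n$ there is $\theta_n\in(0,1)$ such that
$$
\Psi_{\lambda_n,\lambda_n+\theta_n(\lambda_n'-\lambda_n)}(u_0)=\frac{u_0-u_1}{1-u_1}.
$$
By (6), $\theta_n\to0$. The corresponding densities are $e^{\theta_n\ell_n}/\int e^{\theta_n\ell_n}$. Their numerators tend to $1$ on $J$ and are eventually at most $(1-u)^{-1/2}$. Their denominators have lower limit at least $1-u_0$.

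A subsequence therefore yields a profile of total mass one that is constant on $J$. By Lemma 3 this profile is flat. The prescribed value at $u_0$ identifies its map as $u\mapsto(u-u_1)_+/(1-u_1)$.

By (7), the function $g(t)=h(1-e^{-t})$ satisfies $g(t+b)=Ag(t)+B$ for $t>0$, with $b=-\log(1-u_1)$. As $u_1$ is arbitrary, Lemma 1 applies. Since $H$ is the law of $g(E_0)$, the result follows. ∎

We now fix the size of the comparison. Define $\lambda^+>\lambda$, $d$ and $\rho$ by
$$
\Psi_{\lambda,\lambda^+}(1/2)=1/3,\qquad d(\lambda)=\lambda^+-\lambda,\qquad\rho(\lambda)=d(\lambda^+)/d(\lambda).
$$
The function $d$ is continuous and positive. The iterates $\lambda^{(j)}$ of the map $\lambda\mapsto\lambda^+$ therefore tend to infinity.

A *step profile* is a profile obtained with $\lambda_n'=\lambda_n^+$. Every sequence $\lambda_n\to\infty$ has a subsequence that produces one. A step profile has $u_0<1/2$ and, by convexity, $q\ge2/3$. If it is flat and $q=1$, then $u_0=1/4$.

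We call a step profile *pure* if $u_0=0$ and $q=1$. A pure profile is not flat, so Lemma 3 gives $\ell=\beta S^\leftarrow+\text{constant}$. Here $\beta>0$ is the unique solution of
$$
\int_0^{1/2}e^{\beta S^\leftarrow}\Big/\int_0^1e^{\beta S^\leftarrow}=\frac13. \tag{8}
$$
Tilting $S$ by $e^{\beta S}$ divides its scale by a factor $\rho_S$. This factor is $1+\beta$, $1$ or $1-\beta$, according as $S$ is $-\Gamma_\alpha$, $N$ or $\Gamma_\alpha$.

**Lemma 5.** *Let $\ell$ and $\ell^+$ be step profiles along $\lambda_n$ and $\lambda_n^+$, and suppose that $\rho(\lambda_n)\to\rho\in[0,\infty]$. Write $u_0^+$ and $q^+$ for the quantities attached to $\ell^+$.*

1. *If $q<1$, then $\rho=0$ and $q^+<1$.*
2. *Suppose that $q=1$. If $\ell$ is not flat, then $\rho<\infty$. Whenever $\rho<\infty$, we have $u_0^+=0$.*
3. *If $\ell$ is pure, then $\rho\le\rho_S$, with equality if $q^+=1$.*

*Proof.* Put $\Psi_n=\Psi_{\lambda_n,\lambda_n^+}$ and $\ell_n^*=\ell_n\circ\Psi_n^{-1}$. By (5), $\ell_n^*$ equals $d(\lambda_n)s_{\lambda_n^+}$ up to an additive constant. The functions $\ell_n^+$ converging to $\ell^+$ therefore satisfy
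$$
\ell_n^+=\rho(\lambda_n)\,\ell_n^*+c_n. \tag{9}
$$
Since $\ell$ is continuous on $J$, the functions $\ell_n^*$ converge on $(0,q)$ to the finite function $\ell^*=\ell\circ\Psi^{-1}$. For $q<v'<v<1$,
$$
(v-v')e^{-\ell_n^*(v)}\le\Psi_n^{-1}(v)-\Psi_n^{-1}(v')\longrightarrow0,
$$
because both terms on the right tend to $1$. So $\ell_n^*\to+\infty$ on $(q,1)$. Recall also that $\ell^+$ is finite on $(1/2,1)$.

Suppose that $q<1$. Comparing (9) at a point of $(1/2,q)$ and at a point of $(q,1)$ gives $\rho=0$. Hence $\ell^+$ is finite and constant on $(0,q)$. By Lemma 3 it is constant on $(0,1)$, and so $q^+=2/3$.

Suppose that $q=1$. If $\ell$ is not flat, then $\ell^*$ is strictly increasing, and (9) at two points of $(1/2,1)$ gives $\rho<\infty$. Whenever $\rho<\infty$, the function $\ell^+=\rho\ell^*+c$ is finite on $(0,1)$.

If $\ell$ is pure, then $\ell^*=(\beta/\rho_S)S^\leftarrow+\text{constant}$, and so $\ell^+=(\rho\beta/\rho_S)S^\leftarrow+\text{constant}$. The ratio in (8) is strictly decreasing in its parameter. At the parameter $\rho\beta/\rho_S$ it equals $1/(3q^+)\ge1/3$, which proves the last assertion. ∎

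**Proposition 1.** *Exactly one of the following statements holds.*

1. *$H$ has the type of some $H_{0,\xi}$, every step profile is flat with $q=1$, and $\rho(\lambda)\to\infty$.*
2. *$H$ has the type of some $H_{\alpha,\xi}$ with $0<\alpha\le\infty$, and every step profile is pure. Here $S=-\Gamma_\alpha$ if $\alpha<\infty$, and $S=N$ if $\alpha=\infty$.*

*Proof.* Call a step profile *irregular* if $q<1$, or if it is not flat and $S=\Gamma_\alpha$. Call it *regular* otherwise. Put $\rho_0=\rho_S$ if $H$ has the type of some $\varphi_\gamma(\log\Gamma_\alpha)$, and $\rho_0=0$ otherwise. In both cases $\rho_0<1$. In the setting of Lemma 5 we have two facts.

**(A)** *If $\ell$ is irregular, then so is $\ell^+$, and $\limsup\rho(\lambda_n^+)\le\rho_0$.* Indeed, by parts 1 and 2 of Lemma 5, either $q^+<1$, or $\ell^+$ is pure with $S=\Gamma_\alpha$. Parts 1 and 3, applied to $\ell^+$ along subsequences, give the bound.

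**(B)** *If $\ell$ and $\ell^+$ are regular, then $\rho\ge1$.* Suppose first that $H$ is of generalized Pareto type. By Lemmas 1 and 3, regular step profiles are then flat. Hence $u_0^+=1/4$, and part 2 of Lemma 5 gives $\rho=\infty$. For any other $H$, Lemma 4 shows that regular step profiles are pure, and part 3 gives $\rho=\rho_S\ge1$.

Now suppose that a sequence $\lambda_n$ produces an irregular step profile. By (A) and induction, $\limsup_n\rho(\lambda_n^{(j)})\le\rho_0$ for each fixed $j\ge1$.

Choose $\rho_1\in(\rho_0,1)$, and let $j_n$ be the first $j\ge1$ with $\rho(\lambda_n^{(j)})>\rho_1$. This index exists, since otherwise the increments $d(\lambda_n^{(j)})$ would be summable and the iterates would remain bounded. Moreover $j_n\to\infty$.

Along a subsequence, the points $\lambda_n^{(j_n-2)}$, $\lambda_n^{(j_n-1)}$ and $\lambda_n^{(j_n)}$ all produce step profiles, and the associated values of $\rho$ converge. Since $\rho(\lambda_n^{(j_n-2)})\le\rho_1$, fact (B) shows that the first two profiles are not both regular. By (A), the second is irregular. Applying (A) again gives $\limsup\rho(\lambda_n^{(j_n)})\le\rho_0$, which contradicts the definition of $j_n$.

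All step profiles are therefore regular. The two cases in the proof of (B), together with Lemma 3, give the two statements. ∎

**Proof of Theorem 1.** Proposition 1 gives the type of $H$, and Lemma 1 gives uniqueness. Every pair is realized in Section 5.1. ∎

The next lemma does not use Assumption 1.

**Lemma 6.** *Suppose that $(C_\alpha)$ holds. Let $g(t)=F_x^\leftarrow(1-e^{-t})$ if $\alpha<\infty$, and let $g$ be as in Theorem 2 if $\alpha=\infty$. There is a continuous increasing function $\tau(\lambda)\to\infty$ such that, for every $u\in(0,1)$ and all large $\lambda$,*
$$
Q_\lambda(u)=g\big(\tau(\lambda)+y_\lambda(u)\big),\qquad\text{with } y_\lambda(u)\longrightarrow E_\alpha^\leftarrow(u).
$$

*Proof.* Let $\alpha<\infty$. Put $v_\lambda=L(\lambda)/\Gamma(1+\alpha)$ and $\tau(\lambda)=-\log v_\lambda$. By (F3), $R(c/\lambda)/v_\lambda\to c^\alpha$ for every $c>0$. Since $v\mapsto-s(1-v)$ is a generalized inverse of $R$,
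$$
-\lambda s(1-v_\lambda y)\longrightarrow y^{1/\alpha}.
$$
For $\alpha=0$, the limit is read as $0$ if $y<1$ and as $\infty$ if $y>1$.

If $W_\lambda\sim P_\lambda$, the density of $(1-W_\lambda)/v_\lambda$ thus converges almost everywhere to $\exp(-y^{1/\alpha})/\Gamma(1+\alpha)$. This is the density of $e^{-E_\alpha}$. By Scheffé's lemma, $-\log(1-W_\lambda)-\tau(\lambda)$ converges in law to $E_\alpha$. We take $y_\lambda$ to be its quantile function.

Let $\alpha=\infty$. Put $\sigma=\sqrt{\kappa''}$ and $\tau(\lambda)=\int_1^\lambda\sigma$. Condition $(C_\infty)$ says that $(1/\sigma)'\to0$. Hence $\lambda\sigma(\lambda)\to\infty$ and $\tau(\lambda)\to\infty$. Writing $\lambda_y=\lambda+y/\sigma(\lambda)$, we also get $\sigma(\lambda_y)/\sigma(\lambda)\to1$, locally uniformly in $y\in\mathbb R$. Integration gives
$$
\tau(\lambda_y)-\tau(\lambda)\to y,\qquad
\frac{\kappa'(\lambda_y)-\kappa'(\lambda)}{\sigma(\lambda)}\to y,\qquad
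\kappa(\lambda_y)-\kappa(\lambda)-\frac{y\kappa'(\lambda)}{\sigma(\lambda)}\to\frac{y^2}2 .
$$
The third limit is convergence of cumulant generating functions, so $(s_\lambda(u)-\kappa'(\lambda))/\sigma(\lambda)\to N^\leftarrow(u)$. By the first two limits, $s_\lambda(u)=\kappa'(\hat\lambda)$ for some $\hat\lambda$ with $\tau(\hat\lambda)-\tau(\lambda)\to N^\leftarrow(u)$. Finally, $Q_\lambda(u)=F^\leftarrow(u_xe^{s_\lambda(u)})=g(\tau(\hat\lambda))$. ∎

**Proof of Theorem 2.** *Necessity of $(C_\alpha)$ for $\alpha>0$.* By Proposition 1, $\ell_{\lambda,\lambda^+}$ converges as $\lambda\to\infty$ to the unique pure profile. For $j\le3$, we have $|t|^je^{t/2}\le C(1+e^{3t/4})$. Dominated convergence thus applies to the first three moments of $\ell_{\lambda,\lambda^+}$ under the density proportional to $e^{\ell_{\lambda,\lambda^+}/2}$.

It follows that the skewness of $s$ under $P_{(\lambda+\lambda^+)/2}$ converges to the skewness of $S$. The midpoints $(\lambda+\lambda^+)/2$ cover a half-line by continuity, so
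$$
\kappa'''(\lambda)/\kappa''(\lambda)^{3/2}\longrightarrow-2/\sqrt\alpha .
$$
For $\alpha=\infty$ this is $(C_\infty)$. For $\alpha<\infty$ it says that $(\kappa''^{-1/2})'\to\alpha^{-1/2}$, so $\kappa''(\lambda)\sim\alpha/\lambda^2$. Since $\kappa'(\infty)=0$, we obtain $\lambda\kappa'(\lambda)\to-\alpha$. Then $L$ is regularly varying with index $-\alpha$, and (F3) gives $(C_\alpha)$.

*Necessity of $(C_0)$.* Every step profile is now flat with $q=1$. The convergence of $\ell_n^*$ in the proof of Lemma 5 gives
$$
d(\lambda)\big(s_{\lambda^+}(v)-s_\lambda(1/2)\big)\longrightarrow0,\qquad0<v<1. \tag{10}
$$
Let $\varepsilon(\lambda)\ge0$ be the left side for $v=1/2$, and choose $\Lambda$ with $\rho\ge2$ on $[\Lambda,\infty)$. Since $s_{\lambda^{(j)}}(1/2)\to0$ as $j\to\infty$, telescoping gives, for $\lambda\ge\Lambda$,
$$
0\le-d(\lambda)s_\lambda(1/2)\le\sum_{j\ge0}2^{-j}\varepsilon(\lambda^{(j)})\longrightarrow0 .
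$$
With (10), this shows that $d(\lambda)s_{\lambda^+}(v)\to0$.

The function $f(\lambda)=\lambda/d(\lambda)$ satisfies $f(\lambda^+)\le(f(\lambda)+1)/2$ on $[\Lambda,\infty)$. By continuity, every point of this half-line is an iterate of a point of $[\Lambda,\Lambda^+]$, so $f$ is bounded there. Hence $\lambda^+s_{\lambda^+}(v)\to0$. As the values $\lambda^+$ cover a half-line, $\lambda s_\lambda(v)\to0$ for every $v$. Therefore
$$
L(2\lambda)/L(\lambda)=\int_0^1e^{\lambda s_\lambda}\longrightarrow1 .
$$
The monotone function $L$ is thus slowly varying, and (F3) gives $(C_0)$.

*The remaining condition.* Assume $(C_\alpha)$. If $g$ satisfies (3), then Lemma 6 and the monotonicity of $g$ show that $Q_\lambda$, normalized, converges to $\varphi_\xi\circ E_\alpha^\leftarrow$. This is Assumption 1 with $H=H_{\alpha,\xi}$.

Conversely, suppose that this convergence holds. By Lemma 6 and monotonicity, there are $a(t)>0$ and $b(t)$ such that $(g(t+y)-b(t))/a(t)\to\varphi_\xi(y)$ for all $y>0$. Given any real $y$, apply this at $t-y_0$ with $y_0>|y|$. We get
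$$
\frac{g(t+y)-g(t)}{g(t+1)-g(t)}\longrightarrow
\frac{\varphi_\xi(y_0+y)-\varphi_\xi(y_0)}{\varphi_\xi(y_0+1)-\varphi_\xi(y_0)}
=\frac{\varphi_\xi(y)}{\varphi_\xi(1)},
$$
which is (3). For $\alpha<\infty$, fact (F1) identifies (3) with $F_x\in\mathcal D(G_\xi)$.

*The final assertion.* Let $0<\alpha<\infty$. Since $L(\lambda+t\lambda)/L(\lambda)\to(1+t)^{-\alpha}$, the law of $-ms$ under $P_{m-1}$ converges to that of $\Gamma_\alpha$. The limit is continuous, so the distribution functions converge uniformly, and (1) gives (4). Comparing (4) with (2) shows that $(F^{(u_x)})^m$, normalized, converges to $G_{\alpha\xi}$. ∎

For Theorem 3 we need one more lemma.

**Lemma 7.** *The set of $u\in(0,1]$ such that $F^{(u)}\in\mathcal D(G_\gamma)$ for some $\gamma\ne-1$ is countable.*

*Proof.* Put
$$
r(u,t)=\frac{F^\leftarrow(u-t)-F^\leftarrow(u-2t)}{F^\leftarrow(u-2t)-F^\leftarrow(u-3t)},\qquad I_j=\int_j^{j+1}z^{-\gamma-1}dz .
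$$
For $u$ in the set, (F1) gives $r(u,t)\to I_1/I_2$ and $r(u-t,t)\to I_2/I_3$ as $t\downarrow0$. These limits differ, because $I_j/I_{j+1}$ is a weighted mean over $(j,j+1)$ of the strictly monotone function $(1+1/z)^{\gamma+1}$.

Hence there are a rational $c$ and an integer $k$ such that, for all $t<1/k$, the numbers $r(u,t)$ and $r(u-t,t)$ lie on opposite sides of $c$, in a fixed order. Suppose that two points $u'<u$ share $c$, $k$ and the order. Then $u-u'\ge1/k$, since otherwise $t=u-u'$ would place $r(u',t)=r(u-t,t)$ on both sides of $c$. The set is thus a countable union of finite sets. ∎

**Proof of Theorem 3.** Let $\mathcal C$ be the set in Lemma 7 together with the point $1$. Since $U$ is uniform, for each $u\in\mathcal C$,
$$
\int_{\{x:\,u_x=u\}}R_x(t)\,P_X(dx)\le\mathbb P(ue^{-t}\le U\le u)\le t .
$$
By Fatou's lemma, $\liminf_jjR_x(1/j)<\infty$ for almost every $x$ with $u_x\in\mathcal C$. This excludes $\alpha<1$ at these points. If $u_x\notin\mathcal C$ and $0<\alpha<\infty$, then Theorem 2 and the definition of $\mathcal C$ give $\alpha\xi=-1$.

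It remains to treat the points with $\alpha=0$ and $u_x<1$. At such a point, $F_x\in\mathcal D(G_\xi)$ has the finite endpoint $F^\leftarrow(u_x)$. Since $\nu_x^\leftarrow(1-R_x(t)/2)\ge u_x-t$, fact (F2) gives, for small $t$,
$$
F^\leftarrow(u_x)-F^\leftarrow(u_x-t)\ge F^\leftarrow(u_x)-F_x^\leftarrow\big(1-R_x(t)/2\big)\ge\big(R_x(t)/2\big)^{1-\xi}.
$$
As $R_x$ is slowly varying, for all small $t$ we have
$$
R_x(t)\ge t^{1/4},\qquad F^\leftarrow(u_x)-F^\leftarrow(u_x-t)\ge t^{1/4}. \tag{11}
$$

For $k\ge3$, let $\mathcal A_k$ be the measurable set of $x$ such that $u_x\in[2/k,1-1/k]$ and (11) holds for all $t=1/j$ with $j\ge k$. The points under consideration lie in $\bigcup_k\mathcal A_k$.

Put $M_k=F^\leftarrow(1-1/k)-F^\leftarrow(1/k)$. By the second inequality in (11), a $t$-separated subset of $\{u_x:x\in\mathcal A_k\}$ has at most $M_kt^{-1/4}$ points. All the intervals $[u_x-t,u_x]$ with $x\in\mathcal A_k$ therefore lie in a set of length at most $3M_kt^{3/4}$. The first inequality in (11) now gives
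$$
t^{1/4}\,\mathbb P(X\in\mathcal A_k)\le3M_kt^{3/4}.
$$
Letting $t\to0$ shows that $\mathcal A_k$ is null. The converse assertion is proved in Section 5.1. ∎

## 5 Examples

### 5.1 Realization of all types

Let $\nu$ be a law on $(0,1)$ with a positive density $f$. We first realize it as $\nu_0$.

If $f\le C$, take $\mathbb P(X=0)=1/(2C)$ and $\nu_0=\nu$. Put the remaining mass at $X=2$, and choose $\nu_2$ so that $U$ is uniform.

If $f$ is unbounded, let $\nu_x$ have density proportional to $\min(f,1/x)$ for $x\in[0,1]$. Give $X$ the density $x\int\min(f,1)$ on $[0,1]$, and again complete with an atom at $2$. The kernel is then continuous in total variation, so $\nu_0=\nu$ is not an artifact of the version chosen.

Put $T=-\log U$. We choose $\nu$ and $Y$ as follows.

- **Case $\alpha=0$.** Take $R_0(t)=1/\log(e+1/t)$ and $Y=\varphi_\xi(-\log R_0(T))$. Then $R_0$ is slowly varying and $F_0=H_{0,\xi}\in\mathcal D(G_\xi)$, so Theorem 2 applies.
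- **Case $0<\alpha<\infty$.** Take $T\sim\Gamma_\alpha/2$ under $\nu$, and $Y=\varphi_\xi(-\alpha\log T)$. Weighting by $u^{m-1}$ turns $T$ into $\Gamma_\alpha/(m+1)$. So $F_m(\cdot\mid0)$ has the type of $H_{\alpha,\xi}$ for every $m$. The density $f(u)\propto u(-\log u)^{\alpha-1}$ is bounded when $\alpha\ge1$.
- **Case $\alpha=\infty$.** Give $T$ the inverse Gaussian density proportional to $t^{-3/2}e^{-t-1/(4t)}$, and take $Y=\varphi_\xi(\sqrt{2/T})$. Then $f$ is bounded and $\kappa_0(\lambda)=1-\sqrt{1+\lambda}$. Condition $(C_\infty)$ holds and $g(t)=\varphi_\xi(t+\text{constant})$, so Theorem 2 applies.

Finally, let $Y=X-\Gamma_\alpha$, where $X$ is standard normal and independent of $\Gamma_\alpha$. Then $F$ has a positive continuous density and $u_x=F(x)$. Hence $R_x$ has index $\alpha$, while $F_x\in\mathcal D(G_{-1/\alpha})$. The limit has type $H_{\alpha,-1/\alpha}$ at every $x$. This completes the proofs of Theorems 1 and 3.

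### 5.2 Two regression models

Suppose that $F$ and $F_x$ have positive continuous densities on $\mathbb R$. Differentiation shows that $tR_x'(t)/R_x(t)$ is asymptotic, as $t\downarrow0$, to the ratio of the hazard rates of $F_x$ and $F$ at $F^\leftarrow(e^{-t})$. If this ratio has a finite limit $\alpha$, then $(C_\alpha)$ holds.

**Gaussian model.** If $(X,Y)$ is bivariate normal with correlation $r\in(-1,1)$, then $\xi=0$ and $\alpha=1/(1-r^2)$ at every $x$. The limit has the type of $-\log\Gamma_{1/(1-r^2)}$. It is Gumbel only if $r=0$.

**Student model.** In Experiment 2 of Vidagbandji et al. (2026b), $X$ is uniform on $[-1,1]^p$. Given $X=x$, the response is a Student variable with a continuous positive scale and
$$
\delta(x)=3+\frac7{1+\exp(4x_1+1.2)}
$$
degrees of freedom. The conditional hazard rate at $y$ is asymptotic to $\delta(x)/y$, uniformly in $x$. The marginal hazard rate averages these rates with weights proportional to $(1-F_x(y))P_X(dx)$. These weights concentrate where $\delta$ is near its minimum $\delta_*\approx3.04$. Therefore
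$$
\xi(x)=1/\delta(x),\qquad\alpha(x)=\delta(x)/\delta_* .
$$
The parameter $\alpha(x)$ ranges from $1$ to about $3.16$. The limit is GEV only on the face $x_1=1$, which has probability zero.

## 6 Conclusion

The extremal types theorem for a block maximum given its concomitant has a second shape parameter, which compares the conditional tail with the marginal tail. We have found all the types, their domains of attraction, and those that can occur with positive probability. Under the conditions of Corollary 1, a GEV limit carries no information on the covariate, even in its normalizing constants.

These results concern the distribution being fitted, and we have not studied estimators. When $\alpha<\infty$, Theorem 2 shows that the limit type still identifies the extreme value index of $F_x$. This suggests fitting the family $H_{\alpha,\xi}$ by local likelihood. A theory for such a fit would have to account for the scarcity of retained covariates where $\alpha>1$, since $mp_m(x)\to0$ there.

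## Appendix: Proof of Lemma 1

*Part 1.* Iteration extends the relation to all $b>0$. Choose $t_1,t_2$ with $g(t_1)\ne g(t_2)$. Then
$$
A(b)=\frac{g(t_2+b)-g(t_1+b)}{g(t_2)-g(t_1)},
$$
so $A$ is uniquely determined and measurable, and $A(b+b')=A(b)A(b')$. Hence $A(b)=e^{\eta b}$ for some $\eta$. The nonzero measure $e^{-\eta t}dg(t)$ is then invariant under right translations, so it is a multiple of Lebesgue measure. Integration gives the claim.

*Part 2.* Suppose that $\varphi_\gamma(E)$ and $\varphi_{\gamma'}(E')$ have the same type. Their supports show that $\gamma$ and $\gamma'$ are both zero or have the same sign. If they are nonzero, taking the logarithm of the distance to the finite endpoint shows that $\gamma E$ and $\gamma'E'$ agree in law up to a shift. In either case, $E$ and $E'$ have the same type.

Up to constants, the possible log-densities of $E$ are
$$
-\alpha t-e^{-t},\qquad-t^2/2,\qquad\alpha t-e^t .
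$$
An increasing affine substitution carries one of these functions into another, up to a constant, only if the substitution is the identity and the two functions coincide. So $E$ and $E'$ have the same law, and $\gamma=\gamma'$. This also separates the laws $H_{\alpha,\xi}$ with $\alpha>0$.

The law $H_{0,\xi}$ has a finite lower endpoint, at which its density has a positive limit. For $\alpha>0$, either there is no finite lower endpoint or the density vanishes there. Finally, the type of $H_{0,\xi}$ determines $\xi$, because $H_{0,\xi}\in\mathcal D(G_\xi)$. ∎

## References

Balkema, A.A., de Haan, L. (1974). Residual life time at great age. *Ann. Probab.* 2, 792–804.

Balkema, A.A., Klüppelberg, C., Resnick, S.I. (1999). Limit laws for exponential families. *Bernoulli* 5, 951–968.

Balkema, A.A., Klüppelberg, C., Resnick, S.I. (2003). Domains of attraction for exponential families. *Stochastic Process. Appl.* 107, 83–103.

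Borges, R., Pfanzagl, J. (1965). One-parameter exponential families generated by transformation groups. *Ann. Math. Statist.* 36, 261–271.

Davydov, Y., Rotar, V. (2023). The distribution of argmaximum or a winner problem. arXiv:2305.05967.

de Haan, L., Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Feigin, P.D., Yashchin, E. (1983). On a strong Tauberian result. *Z. Wahrsch. Verw. Gebiete* 65, 35–48.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Ferguson, T.S. (1962). Location and scale parameters in exponential families of distributions. *Ann. Math. Statist.* 33, 986–1001.

Khorrami Chokami, A., Kratz, M. (2023). On the relation between extremal dependence and concomitants. arXiv:2301.08856.

Ledford, A.W., Tawn, J.A. (1998). Concomitant tail behaviour for extremes. *Adv. Appl. Probab.* 30, 197–215.

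Nagaraja, H.N., David, H.A. (1994). Distribution of the maximum of concomitants of selected order statistics. *Ann. Statist.* 22, 478–494.

Prentice, R.L. (1974). A log gamma model and its maximum likelihood estimation. *Biometrika* 61, 539–544.

Resnick, S.I. (1973). Limit laws for record values. *Stochastic Process. Appl.* 1, 67–82.

Scheffler, H.-P., Stoev, S. (2017). Implicit extremes and implicit max-stable laws. *Extremes* 20, 265–299. arXiv:1411.4688.

Smirnov, N.V. (1949). Limit distributions for the terms of a variational series. *Trudy Mat. Inst. Steklov* 25.

Vidagbandji, L.M., Berred, A., Bertelle, C., Amanton, L. (2026a). Penalized estimation of GEV parameters for extreme quantile regression. *J. Stat. Theory Pract.* 20, 55.

Vidagbandji, L.M., Berred, A., Bertelle, C., Amanton, L. (2026b). Existence and consistency of weighted maximum likelihood estimator for extreme quantile regression. arXiv:2610.07344.
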